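\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\one}{\mathbf 1}
\newcommand{\eop}{\hfill$\square$}

\begin{document}

\begin{center}
{\bf\large Rank statistics from $k$ GARCH models: a necessary and sufficient condition on the error distribution}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent We study linear rank statistics computed from the residuals of $k$ GARCH models. The derivative of the score function is dominated by a weight $w$, which may exceed every Chernoff--Savage weight. We prove that the statistics are asymptotically linear as soon as each error distribution $F$ has a density $f$ with $\int|x|f^2w(F)\,dx<\infty$. The expansion holds under the null hypothesis and under fixed alternatives, uniformly in the score. The densities need not be continuous or bounded, the series may be mutually dependent, and any root-$n$ consistent estimator may be used. The condition is also necessary: if it fails for a continuous null distribution, then some statistic of the class, computed from quasi-maximum likelihood residuals, is not tight under any centring. As applications we obtain a $\chi^2(k-1)$ test and a test that is consistent against every alternative satisfying the condition.
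\end{abstract}

\section{Introduction}

A GARCH model splits a financial return into a predictable volatility and an independent error. To compare the risks of several assets after allowing for volatility, one asks whether their errors have the same distribution. The errors are not observed, so the comparison has to be made with residuals.

For observed samples, the asymptotic normality of linear rank statistics under fixed alternatives is due to Chernoff and Savage (1958) for two samples and to Puri (1964) for $k$ samples. H\'ajek (1968) and Hoeffding (1973) enlarged the class of scores, and Pyke and Shorack (1968) derived the theorem from the convergence of a rank process. Recently Beare and Kaji (2026) showed that the related P--P process converges in $L^1[0,1]$ exactly when the P--P curve is absolutely continuous. The densities themselves need no regularity in this theory, because ranks are invariant under increasing transformations.

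Residual ranks lack this invariance. They are usually treated through a uniform expansion of the residual empirical process; see Berkes and Horv\'ath (2003), Koul and Ling (2006) and Francq and Zako\"ian (2022). The last paper also shows that the limit is free of the model parameters. Such an expansion contains the term $xf(x)$, which must therefore be bounded, and it does not by itself control unbounded scores. The rank procedures of Andrews (2012) and Liu and Mukherjee (2020) assume bounded scores and regular densities. Andreou and Werker (2015) obtain null distributions of residual rank statistics from local asymptotic normality, which calls for finite Fisher information.

The closest work is Chandra (2008), which follows the two-sample ARCH study of Chandra and Taniguchi (2003). Its Theorem 1 states asymptotic normality for one score with $|J'(u)|\le K[u(1-u)]^{-3/2+\delta}$. It assumes independent series, quasi-maximum likelihood (QML) estimation, finite fourth moments, and differentiable densities for which $xf(x)$ and $xf'(x)$ are bounded, continuous and integrable.

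Our aim is to find the exact class of error distributions for which such a theorem holds. For the scores with $|J'|\le w$, the answer is given by the condition $\int|x|f^2w(F)\,dx<\infty$. Theorem 1 proves sufficiency, uniformly in $J$ and without the other restrictions just listed. Theorem 2 proves necessity. To our knowledge both are new, even for $w=1$. They also correct Chandra's statement in two respects: the limiting covariance matrix is always singular, and the assumptions made there on the errors suffice if and only if $\delta>1/8$.

Section 2 defines the statistics and Section 3 states the limit theorems. Section 4 turns them into tests. All proofs are in Section 5.

\section{Linear rank statistics of $k$ GARCH residual samples}

Fix $k\ge2$. For $1\le j\le k$ we observe $X_{j,1},\ldots,X_{j,n_j}$, where
\[
X_{j,t}=\sigma_{j,t}\varepsilon_{j,t},\qquad
\sigma_{j,t}^2=\omega_{0j}+\sum_{i=1}^{p_j}\alpha_{0j}^iX_{j,t-i}^2
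+\sum_{i=1}^{q_j}\beta_{0j}^i\sigma_{j,t-i}^2. \tag{1}
\]
The parameter is $\theta_{0j}=(\omega_{0j},\alpha_{0j},\beta_{0j})$. The vectors $\varepsilon_t=(\varepsilon_{1,t},\ldots,\varepsilon_{k,t})$, $t\in\mathbb Z$, are i.i.d., with continuous marginal distribution functions $F_1,\ldots,F_k$. Their coordinates may be dependent unless we say that the series are independent. The null hypothesis is $H_0:F_1=\cdots=F_k$.

Let $N=\sum_jn_j\to\infty$, with $\lambda_j=n_j/N\ge\lambda_0>0$. The $\lambda_j$ need not converge. Given positive estimates $\hat\sigma_{j,t}$, the residuals are
\[
\hat\varepsilon_{j,t}=X_{j,t}/\hat\sigma_{j,t}=\varepsilon_{j,t}e^{-\Delta_{j,t}},
\qquad \Delta_{j,t}=\log(\hat\sigma_{j,t}/\sigma_{j,t}).
\]
The standard choice is $\hat\sigma_{j,t}=\tilde\sigma_{j,t}(\hat\theta_j)$. Here $\tilde\sigma^2_{j,t}(\theta)$ solves the recursion in (1) at the parameter $\theta$, with all presample squares set to $\omega$ or to $X_{j,1}^2$. The QML estimator minimizes $\sum_t\{\log\tilde\sigma_{j,t}^2(\theta)+X_{j,t}^2/\tilde\sigma_{j,t}^2(\theta)\}$ over a set $\Theta_j$.

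Let $F_{j,n_j}$ and $\hat F_j$ be the empirical distribution functions of the errors and of the residuals of series $j$. Put $H_N=\sum_j\lambda_jF_j$ and $\hat H_N=\sum_j\lambda_j\hat F_j$. Order the $N$ residuals, breaking ties in any way, and let $\hat S^{(j)}_i$ indicate that the $i$th of them comes from series $j$. The statistics and their centrings are
\[
\hat T_{jN}(J)=\frac1{n_j}\sum_{i=1}^NJ\Big(\frac i{N+1}\Big)\hat S_i^{(j)},
\qquad \mu_{jN}(J)=\int J(H_N)\,dF_j. \tag{2}
\]

Following Pyke and Shorack (1968), we also use a rank process. Let $\hat R_{jN}$ be the linear interpolation of the values $\hat R_{jN}(i/N)=n_j^{-1}\sum_{l\le i}\hat S_l^{(j)}$, $0\le i\le N$, and let $R_{jN}=F_j\circ H_N^{-1}$. Both are distribution functions on $[0,1]$ with Lipschitz constant at most $1/\lambda_0$, and
\[
\hat R_{jN}(\hat H_N(x))=\hat F_j(x),\quad R_{jN}(H_N(x))=F_j(x),\quad
\sum_j\lambda_j\hat R_{jN}(u)=u. \tag{3}
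\]
The rank process is $Z_{jN}=N^{1/2}(\hat R_{jN}-R_{jN})$.

We write $m(u)=u(1-u)$. The letter $K$ stands for finite constants that do not depend on $N$, on the score, or on the arguments $x,u,v$.

\section{Asymptotic behaviour of $\hat T_{jN}$}

For a continuous weight $w:(0,1)\to(0,\infty)$, let $\mathcal J_w$ be the set of locally absolutely continuous $J$ on $(0,1)$ with $|J'|\le w$ almost everywhere. Let $\mathcal D_w$ be the set of distribution functions $F$ having a density $f$ with
\[
I_w(F)=\int_{\{0<F<1\}}|x|f(x)^2w(F(x))\,dx<\infty. \tag{4}
\]
We write $\|G\|_w=\int_0^1|G|w\,du$.

\medskip\noindent{\bf Assumption 1}
\begin{itemize}
\item[(A.1)] $\int_0^1m^{1/2}w\,du<\infty$.
\item[(A.2)] $w(u)\le Kw(v)\{1+|u-v|/m(u)\}^{3/2}$ for all $u,v\in(0,1)$.
\item[(A.3)] $F_j\in\mathcal D_w$, with density $f_j$, for $1\le j\le k$.
\end{itemize}

Condition (A.1) is the integrability condition of Hoeffding (1973), and (A.2) limits the oscillation of the weight. Since $m(v)\le m(u)+|u-v|$, both hold for $w_\delta=m^{-3/2+\delta}$, $0<\delta\le3/2$. They also hold for $m^{-3/2}\{\log(1/m)\}^{-2}$, which dominates a multiple of every $w_\delta$. The Wilcoxon and Mood scores are covered by $w=1$, and the van der Waerden score by $w=(\Phi^{-1})'$.

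Condition (A.3) involves no smoothness. For $w=1$ it reads $\int|x|f^2<\infty$ and allows densities that are unbounded on every interval. It is then the scale analogue of the finiteness of $\int f^2$, the quantity in the Wilcoxon efficiency of Hodges and Lehmann (1956). If $f$ has finite Fisher information for scale, the Cauchy--Schwarz inequality gives $|x|f\le Km(F)^{1/2}$, and (4) holds for every $w$ satisfying (A.1).

Call a sequence {\it predictable} if its $t$th term is a fixed measurable function of $(\varepsilon_{t-1},\varepsilon_{t-2},\ldots)$. Such a sequence is stationary and ergodic. Our first theorem uses the model and the estimator only through the next condition.

\medskip\noindent{\bf Assumption 2.} There are predictable sequences of vectors $D_{j,t}$ and scalars $W_{j,t}\ge0$ with finite fifth moments, random vectors $\zeta_{jN}=O_p(1)$, random variables $\Lambda_N=O_p(1)$ and a constant $\rho\in(0,1)$ such that, with probability tending to one,
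\[
|\Delta_{j,t}-N^{-1/2}D_{j,t}^T\zeta_{jN}|\le\Lambda_N(N^{-1}W_{j,t}+\rho^t),
\qquad 1\le t\le n_j,\ 1\le j\le k. \tag{5}
\]
We put $A_{jN}=(ED_{j,0})^T\zeta_{jN}$.

\medskip
For statements about QML residuals we use the conditions of Francq and Zako\"ian (2004), as does Chandra (2008).

\medskip\noindent{\bf Assumption 3.} The residuals are QML residuals, and for each $j$:
\begin{itemize}
\item[(B.1)] $\theta_{0j}$ is interior to the compact set $\Theta_j\subset(0,\infty)\times[0,\infty)^{p_j+q_j}$, on which $\sum_i\beta^i<1$.
\item[(B.2)] The top Lyapunov exponent of (1) is negative, and $\{X_{j,t}\}$ is the nonanticipative strictly stationary solution.
\item[(B.3)] If $q_j>0$, then $p_j>0$ and the polynomials $\sum_i\alpha_{0j}^iz^i$ and $1-\sum_i\beta_{0j}^iz^i$ have no common root.
\item[(B.4)] $E\varepsilon_{j,0}^2=1$ and $E\varepsilon_{j,0}^4<\infty$.
\end{itemize}

Let $\sigma_{j,t}^2(\theta)$ be the stationary version of $\tilde\sigma_{j,t}^2(\theta)$, and let $D_{j,t}$ be the gradient of $\log\sigma_{j,t}(\theta)$ at $\theta_{0j}$. We take three facts from Theorems 2.1 and 2.2 of Francq and Zako\"ian (2004) and their proofs.
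\begin{itemize}
\item[(F.1)] $\sup_{\Theta_j}|\log\tilde\sigma_{j,t}(\theta)-\log\sigma_{j,t}(\theta)|\le\Lambda\rho^t$, with $\Lambda$ a finite random variable and $\rho<1$.
\item[(F.2)] For each $d$, the first two derivatives of $\log\sigma_{j,t}(\theta)$ have suprema over some neighbourhood of $\theta_{0j}$ with finite $d$th moments.
\item[(F.3)] The matrix $\Gamma_j=ED_{j,0}D_{j,0}^T$ is nonsingular, and the QML estimator satisfies
\[
n_j^{1/2}(\hat\theta_j-\theta_{0j})=\tfrac12\Gamma_j^{-1}n_j^{-1/2}\sum_{t\le n_j}D_{j,t}(\varepsilon_{j,t}^2-1)+o_p(1),
\]
with a nonsingular normal limit.
\end{itemize}
Facts (F.1) and (F.2) do not need the fourth moment. By Taylor's formula they give Assumption 2 for every root-$n_j$ consistent estimator, with $\zeta_{jN}=N^{1/2}(\hat\theta_j-\theta_{0j})$.

The function $\sigma^2_{j,t}(\theta)$ is nondecreasing in each coordinate of $\theta$ and linear in $(\omega,\alpha)$. In particular,
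\[
\sigma_{j,t}(\theta_j(s))=e^s\sigma_{j,t}\quad\mbox{for}\quad
\theta_j(s)=(e^{2s}\omega_{0j},e^{2s}\alpha_{0j},\beta_{0j}). \tag{6}
\]
Thus $b=\theta_j'(0)$ satisfies $b^TD_{j,t}=1$. Hence $\Gamma_jb=ED_{j,0}$ and $(ED_{j,0})^T\Gamma_j^{-1}D_{j,t}=1$. This identity is known; it underlies the parameter-free limit in Francq and Zako\"ian (2022). Under Assumption 3 it gives
\[
A_{jN}=\frac{N^{1/2}}{2n_j}\sum_{t\le n_j}(\varepsilon_{j,t}^2-1)+o_p(1). \tag{7}
\]

To state the main result, put $h_N=\sum_i\lambda_if_i$ and
\[
e_{jN}(x)=N^{1/2}\{F_{j,n_j}(x)-F_j(x)\}+A_{jN}xf_j(x),\qquad
\ell_{jN}=e_{jN}-\frac{f_j}{h_N}\sum_i\lambda_ie_{iN}.
\]

\noindent{\bf Theorem 1.} {\it Under Assumptions 1 and 2, for each $j$ we have $\int|\ell_{jN}|w(H_N)\,dH_N=O_p(1)$,
\[
\int|Z_{jN}(H_N)-\ell_{jN}|\,w(H_N)\,dH_N=o_p(1), \tag{8}
\]
and}
\[
\sup_{J\in\mathcal J_w}\Big|N^{1/2}\{\hat T_{jN}(J)-\mu_{jN}(J)\}
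+\int\ell_{jN}J'(H_N)\,dH_N\Big|=o_p(1). \tag{9}
\]

For QML residuals the limit is explicit. Define
\[
\phi_{ij}(y)=\int\{\one(y\le x)-F_i(x)+\tfrac12(y^2-1)xf_i(x)\}J'(H_N(x))\,dF_j(x).
\]
Let $\psi_i$ be the vector whose $j$th coordinate is $\phi_{ij}$ for $j\ne i$, and whose $i$th coordinate is $-\lambda_i^{-1}\sum_{l\ne i}\lambda_l\phi_{il}$. Put
\[
\Sigma_N(J)=\sum_{i,l}\min(\lambda_i,\lambda_l)\,
E\{\psi_i(\varepsilon_{i,0})\psi_l(\varepsilon_{l,0})^T\}. \tag{10}
\]
This matrix does not involve the GARCH parameters.

\medskip\noindent{\bf Corollary 1.} {\it Under Assumptions 1 and 3, the matrices $\Sigma_N(J)$ are bounded, and the bounded Lipschitz distance between the law of $N^{1/2}(\hat T_{jN}(J)-\mu_{jN}(J))_{j\le k}$ and $\mathcal N(0,\Sigma_N(J))$ tends to zero. Both statements are uniform in $J\in\mathcal J_w$.}

\medskip
The class $\mathcal D_w$ cannot be enlarged by even one continuous distribution.

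\medskip\noindent{\bf Theorem 2.} {\it Let (A.1), (A.2) and Assumption 3 hold. Suppose that the series are independent and that $F_1=\cdots=F_k=F$, with $F$ continuous. The following are equivalent.
\begin{itemize}
\item[(i)] $F\in\mathcal D_w$.
\item[(ii)] For every continuously differentiable $J\in\mathcal J_w$ there are constants $c_N$ such that $N^{1/2}\{\hat T_{1N}(J)-c_N\}$ is tight.
\end{itemize}}

The next result locates the assumptions of Chandra (2008) relative to (4). Let $\mathcal C$ be the class of error laws considered there. These have second moment one, finite fourth moment and a differentiable density; $xf(x)$ and $xf'(x)$ are bounded, continuous and integrable; and $F(x)\ge cxf(x)$ for all $x>0$ and some $c>0$.

\medskip\noindent{\bf Proposition 1.} {\it For $0<\delta\le3/2$, we have $\mathcal C\subset\mathcal D_{w_\delta}$ if and only if $\delta>1/8$.}

\medskip\noindent{\bf Remark 1.} For $\delta>1/8$, Corollary 1 therefore covers the setting of Chandra's theorem. For $\delta\le1/8$, Theorem 2 shows that even tightness can fail in that setting. The proof in Chandra (2008) uses the bound $|x|f_j\le Km(H_N)$, which does not follow from the stated assumptions and fails for normal errors. Moreover, $\sum_j\lambda_j\hat T_{jN}(J)=N^{-1}\sum_iJ(i/(N+1))$ is not random. So no normalization can give the limit $\mathcal N(0,I_k)$ stated there, and the quadratic test has $k-1$ degrees of freedom rather than $k$.

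\medskip\noindent{\bf Remark 2.} Theorem 2 concerns the class $\mathcal J_w$ as a whole, under $H_0$. It does not say that (4) is needed for each individual score or each individual alternative. Scores with jumps are not treated here.

\section{Test procedures}

In this section the series are independent and Assumptions 1 and 3 hold. Under $H_0$, let $Q$ be the quantile function of the common law, let $U$ be uniform on $(0,1)$, and put
\[
g=Q\cdot(f\circ Q),\qquad \eta=\tfrac12(Q^2-1),\qquad
v_J=\mathrm{Var}\Big\{J(U)-\eta(U)\int_0^1gJ'\,du\Big\}.
\]
Note that $\|g\|_w=I_w(F)$.

Although $g$ may be nowhere continuous, it can be estimated from ranks. We use the standard device of reading a slope from a perturbed rank statistic; see, for example, Liu and Mukherjee (2020, Section 2.5). Multiply the residuals of the first series by $\exp(-N^{-1/2})$, and let $\hat R_{1N}^\dagger$ be the resulting version of $\hat R_{1N}$. With $\hat Q$ the quantile function of $\hat H_N$, put
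\[
\hat g=\frac{N^{1/2}(\hat R^\dagger_{1N}-\hat R_{1N})}{1-\lambda_1},
\qquad\hat\eta=\tfrac12(\hat Q^2-1).
\]
Let $\hat v_J$ be $v_J$ with $(\hat g,\hat\eta)$ in place of $(g,\eta)$, the variance being taken over $U$.

A single score does not detect every alternative. The uniformity in Theorem 1 lets us use all scores at once, as follows.
\begin{enumerate}
\item Compute $\mathcal K_N=\sum_jn_j^{1/2}\int_0^1|\hat R_{jN}(u)-u|\,w(u)\,du$.
\item Take Brownian bridges $\mathbb B_1,\ldots,\mathbb B_k$, independent of each other and of the data, and put $G_j^*=\mathbb B_j+\hat g\int\hat\eta\,d\mathbb B_j$.
\item Put $\mathcal K_N^*=\Psi_\lambda(G^*)$, where $\Psi_\lambda(G)=\sum_j\|G_j-\sum_i(\lambda_i\lambda_j)^{1/2}G_i\|_w$.
\item Use the $p$-value $\hat p_N=P(\mathcal K_N^*>\mathcal K_N\mid\mbox{data})$.
\end{enumerate}
No model has to be refitted.

\medskip\noindent{\bf Theorem 3.} {\it Let the series be independent and let Assumptions 1 and 3 hold.
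\begin{itemize}
\item[(i)] Under $H_0$, if $J\in\mathcal J_w$ and $v_J>0$, then
\[
\hat v_J^{-1}\sum_jn_j\Big\{\hat T_{jN}(J)-\int_0^1J\,du\Big\}^2
\stackrel d\longrightarrow\chi^2(k-1).
\]
\item[(ii)] Under $H_0$, $\hat p_N$ converges in law to the uniform distribution on $(0,1)$. If $H_0$ is false, then $\hat p_N\to0$ in probability.
\end{itemize}}

The condition $v_J>0$ is not automatic. For normal errors and the Klotz score $J=Q^2$ we have $\int gJ'=2$, and hence $v_J=0$.

\section{Proofs and auxiliary lemmas}

We prove Theorem 1 by expanding the rank process at one point and then integrating. The expansion needs only differentiability at that point, as in the treatment of sample quantiles by Ghosh (1971). The main new step is Lemma 2, which justifies the integration under (4).

\subsection*{Preliminaries}

First we reduce the statistics to the rank process. This uses only (A.1) and the continuity of the $F_j$. We have $\hat T_{jN}(J)=\int J\,dR^\circ$, where $R^\circ(u)=\hat R_{jN}(\lfloor(N+1)u\rfloor/N)$ for $0<u<1$. Also $\mu_{jN}(J)=\int J\,dR_{jN}$. By Fubini's theorem their difference is $-\int(R^\circ-R_{jN})J'\,du$. Since
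\[
|\lfloor(N+1)u\rfloor/N-u|\le\min(N^{-1},u,1-u),
\]
the Lipschitz property of $\hat R_{jN}$ gives
\[
\sup_{J\in\mathcal J_w}\Big|N^{1/2}\{\hat T_{jN}(J)-\mu_{jN}(J)\}+\int_0^1Z_{jN}J'\,du\Big|
\le K\int_0^1\min(N^{-1/2},N^{1/2}m)\,w\,du. \tag{11}
\]
The minimum is at most $m^{1/2}$, so the right side tends to zero by dominated convergence.

Now let Assumption 1 hold, and put $H=k^{-1}\sum_jF_j$, with density $h$. Suppose two distribution functions satisfy $dG_1\le K\,dG_2$. Then $m(G_1)\le Km(G_2)$ and $|G_1-G_2|\le Km(G_2)$. By (A.2), $w(G_2)\le Kw(G_1)$ wherever $0<G_1<1$. Applying this to $F_j$, $H_N$ and $H$ gives
\[
m(F_j)+m(H_N)\le Km(H),\quad w(H_N)\,dH_N\le Kw(H)\,dH,\quad
I_w(H)\le K\sum_jI_w(F_j)<\infty. \tag{12}
\]

Let $d\nu=dx/|x|$, a measure invariant under dilations. Put $\gamma(x)=|x|h(x)w(H(x))^{1/2}$ where $0<H(x)<1$, and $\gamma(x)=0$ elsewhere. Then $\|\gamma\|_{L^2(\nu)}^2=I_w(H)$ and $w(H)^{1/2}dH=\gamma\,d\nu$. Taking $u=1/2$ in (A.2) shows that $\inf w>0$. Writing $H\{C\}$ for the probability of a Borel set $C$, we get from the Cauchy--Schwarz inequality
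\[
H\{C\}\le K\nu(C)^{1/2}. \tag{13}
\]
Finally, let $B(x,r)=\{xe^s:|s|\le r\}$.

\subsection*{Three lemmas}

\noindent{\bf Lemma 1.} {\it Let $\pi:[0,1]\to[0,1]$ be nondecreasing on $[0,u]$ and nonincreasing on $[u,1]$. For every $c>0$,}
\[
\min\Big(c,\int_0^1\pi\,dv\Big)\le2\int_0^1\pi(v)^{1/4}(1+|v-u|/c)^{-3/4}\,dv.
\]

\noindent{\bf Proof.} The function $\min(c,\cdot)$ is subadditive, so we may treat the two sides of $u$ separately and substitute $v=u\pm cz$. It then suffices to show that, for nonincreasing $\pi:[0,\infty)\to[0,1]$,
\[
\min\Big(1,\int_0^\infty\pi\,dz\Big)\le2a,\qquad\mbox{where } a=\int_0^\infty\pi(z)^{1/4}(1+z)^{-3/4}\,dz.
\]
This is clear if $a>1$, so let $a\le1$. Monotonicity gives $a\ge4\pi(z)^{1/4}\{(1+z)^{1/4}-1\}$, and hence $\pi(z)^{1/4}\le\frac54(1+z)^{-1/4}$. Writing $\pi=\pi^{1/4}\pi^{3/4}$, we obtain $\int\pi\le(5/4)^3a\le2a$. \eop

\medskip\noindent{\bf Lemma 2.} {\it Let Assumption 1 hold, let $V\ge0$ satisfy $EV^5<\infty$, and put $b_N(x)=E\,H\{B(x,N^{-1/2}V)\}$. Then the functions
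\[
N^{1/2}\min\{m(H),b_N\}\,w(H),\qquad N\ge1,
\]
are uniformly integrable with respect to $dH$.}

\medskip\noindent{\bf Proof.} Fix $x\ne0$ with $u=H(x)\in(0,1)$. The image of $B(x,N^{-1/2}V)$ under the function $H$ is a random interval containing $u$. Let $\pi(v)$ be the probability that this interval contains $v$. Then $\pi$ is as in Lemma 1, and $\int\pi=b_N(x)$. Lemma 1 with $c=m(u)$ and (A.2) give
\[
\min\{m(u),b_N(x)\}\le Kw(u)^{-1/2}\int_0^1\pi^{1/4}w^{1/2}\,dv
=Kw(u)^{-1/2}\int\pi(H(y))^{1/4}\gamma(y)\,d\nu(y).
\]
For $H$-almost every $y$, no other point has the same value of $H$. For such $y$ we have $\pi(H(y))=0$ if $xy<0$, and $\pi(H(y))=P(V\ge|s|)$ if $y=xe^{s/\sqrt N}$. Therefore
\[
N^{1/2}\min\{m(u),b_N(x)\}\le Kw(u)^{-1/2}\int_{\mathbb R}P(V\ge|s|)^{1/4}\gamma(xe^{s/\sqrt N})\,ds.
\]
Multiply by $w(H(x))$ and integrate over a Borel set $C$ with respect to $dH$. The result is at most
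\[
K\int_{\mathbb R}P(V\ge|s|)^{1/4}\int_C\gamma(x)\gamma(xe^{s/\sqrt N})\,d\nu(x)\,ds
\le K\|\gamma\|_{L^2(\nu)}\|\gamma\one_C\|_{L^2(\nu)}.
\]
Here we used the Cauchy--Schwarz inequality, the invariance of $\nu$, and $P(V\ge|s|)^{1/4}\le\min(1,K|s|^{-5/4})$. The bound does not depend on $N$. It is finite, and it tends to zero as $H\{C\}\to0$, because $\|\gamma\one_C\|^2_{L^2(\nu)}=\int_C|x|h\,w(H)\,dH$ and $I_w(H)<\infty$. \eop

\medskip
Under Assumption 2, fix $M$. Let $\Omega_N$ be the event that (5) holds, $\Lambda_N\le M$, and $\|\zeta_{jN}\|\le M$ for all $j$. Then $\liminf_NP(\Omega_N)\to1$ as $M\to\infty$, so it suffices to prove convergence or boundedness in probability on $\Omega_N$ for each $M$. Constants may depend on $M$, and $K_x$ may also depend on $x$. On $\Omega_N$,
\[
|\Delta_{j,t}|\le N^{-1/2}V_t+M\rho^t,\qquad V_t=M\sum_j(\|D_{j,t}\|+W_{j,t}). \tag{14}
\]
Let $\mathcal F_t=\sigma(\varepsilon_s:s\le t)$. The next proof is a one-point form of the martingale and monotonicity argument that is usual for residual processes; compare Koul and Ossiander (1994).

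\medskip\noindent{\bf Lemma 3.} {\it Let Assumption 2 hold, and let $F_j$ have a finite derivative $f_j(x)$ at a point $x\ne0$. Then, uniformly for $s$ in compact sets,}
\[
N^{1/2}\{\hat F_j(xe^{s/\sqrt N})-F_j(x)\}-e_{jN}(x)=sxf_j(x)+o_p(1).
\]

\noindent{\bf Proof.} We drop the index $j$. The function
\[
\vartheta(r)=\sup_{|a|\le r}|F(xe^a)-F(x)-axf(x)|
\]
is nondecreasing, is at most $K_xr$, and is $o(r)$ as $r\to0$. For an integrable predictable sequence $Y_t$ and a constant $c$, put $r_t=N^{-1/2}Y_t+c\rho^t$ and
\[
\xi_t=\one(\varepsilon_t\le xe^{r_t})-\one(\varepsilon_t\le x),\qquad
S_N(Y,c)=N^{1/2}n^{-1}\sum_{t\le n}\xi_t.
\]
We claim that $S_N(Y,c)\to xf(x)EY_0$ in probability. Since $E\xi_t^2\le K_xE|r_t|$, the martingale sum $N^{1/2}n^{-1}\sum_t\{\xi_t-E(\xi_t|\mathcal F_{t-1})\}$ has variance $O(N^{-1/2})$. Also
\[
|E(\xi_t|\mathcal F_{t-1})-N^{-1/2}xf(x)Y_t|\le\vartheta(2N^{-1/2}|Y_t|)+K_x|c|\rho^t,
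\]
and $N^{1/2}E\vartheta(2N^{-1/2}|Y_0|)\to0$ by dominated convergence. The claim follows from the ergodic theorem.

Fix $s$ and $\tau>0$. Cover $\{\|\zeta\|\le M\}$ by finitely many balls of radius $\tau$. For each centre $z$, put
\[
Y_t^\pm=s+D_t^Tz\pm\tau(\|D_t\|+W_t).
\]
Let $MN^{-1/2}\le\tau$. On $\Omega_N\cap\{\|\zeta_N-z\|\le\tau\}$, the number $N^{-1/2}s+\Delta_t$ lies between $N^{-1/2}Y_t^--M\rho^t$ and $N^{-1/2}Y_t^++M\rho^t$. The indicator $\one(\varepsilon_t\le xe^r)$ is monotone in $r$, in a direction that depends only on the sign of $x$. Hence $N^{1/2}\{\hat F(xe^{s/\sqrt N})-F_n(x)\}$ lies between $S_N(Y^-,-M)$ and $S_N(Y^+,M)$. On the same event, the limits of these two variables are within $K_x\tau$ of $xf(x)(s+A_N)$.

As $\tau$ is arbitrary, the assertion holds for each fixed $s$. Its left side is monotone in $s$ and the limit is continuous, so it holds uniformly on compact sets. \eop

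\subsection*{Proofs of the main results}

\noindent{\bf Proof of Theorem 1.} Call $x\ne0$ {\it regular} if each $F_i$ has the finite derivative $f_i(x)$ at $x$, and $h(x)>0$. By Lebesgue's differentiation theorem, $H$-almost every point is regular.

\smallskip{\it Step 1: convergence at a regular point.} Put
\[
s_N=-\frac{\sum_i\lambda_ie_{iN}(x)}{xh_N(x)}=O_p(1),\qquad x_N=xe^{s_N/\sqrt N}.
\]
Lemma 3 gives $\hat F_j(x_N)=F_j(x)+N^{-1/2}\ell_{jN}(x)+o_p(N^{-1/2})$ for each $j$. Since $\sum_j\lambda_j\ell_{jN}=0$, it follows that $\hat H_N(x_N)=H_N(x)+o_p(N^{-1/2})$. By (3) and the Lipschitz property, $\hat R_{jN}(H_N(x))=\hat F_j(x_N)+o_p(N^{-1/2})$. Thus
\[
Z_{jN}(H_N(x))-\ell_{jN}(x)=o_p(1). \tag{15}
\]

{\it Step 2: convergence in mean at a regular point.} The functions $\hat R_{jN}$ and $R_{jN}$ are Lipschitz and agree at $0$ and $1$, so $|\hat R_{jN}-R_{jN}|\le Km$. By (3) we also have
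\[
|\hat R_{jN}(H_N)-F_j|\le\lambda_0^{-1}|\hat H_N-H_N|+|\hat F_j-F_j|.
\]
On $\Omega_N$, (14) shows that $|\hat F_i(x)-F_{i,n_i}(x)|\le U_{iN}(x)$, where
\[
U_{iN}(x)=\frac1{n_i}\sum_{t\le n_i}\one\{\varepsilon_{i,t}\in B(x,N^{-1/2}V_t+M\rho^t)\}.
\]
Using (12), we conclude that on $\Omega_N$
\[
|Z_{jN}(H_N)|\le KN^{1/2}\sum_i\big[\,|F_{i,n_i}-F_i|+\min\{m(H),U_{iN}\}\big]. \tag{16}
\]

Let $P_t$ be the conditional expectation, given $\mathcal F_{t-1}$, of the $t$th indicator in $U_{iN}(x)$. At a regular point, $P_t\le K_x(N^{-1/2}V_t+\rho^t)$. Splitting off the martingale part gives
\[
E\{n_iU_{iN}(x)\}^2\le2\sum_tEP_t+2E\Big(\sum_tP_t\Big)^2=O(N).
\]
Hence $Z_{jN}(H_N(x))\one_{\Omega_N}$ is bounded in $L^2(P)$. So is $\ell_{jN}(x)\one_{\Omega_N}$. With (15), this shows that
\[
\mathcal E_N(x)=E\big[|Z_{jN}(H_N(x))-\ell_{jN}(x)|\one_{\Omega_N}\big]\to0
\]
at every regular point.

\smallskip{\it Step 3: integration.} Let $b_N$ be as in Lemma 2, with $V=V_0$. The set $B(x,r+r')\setminus B(x,r)$ has $\nu$-measure $2r'$. Moreover $dF_i\le k\,dH$, and $V_t$ is independent of $\varepsilon_{i,t}$. So (13) gives, for all $x\ne0$,
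\[
EU_{iN}(x)\le Kb_N(x)+\frac KN\sum_{t\ge1}\rho^{t/2}\le K\{b_N(x)+N^{-1}\}.
\]
We also have $N^{1/2}\min(m,N^{-1})\le m^{1/2}$ and, by (12), $N^{1/2}E|F_{i,n_i}-F_i|\le Km(H)^{1/2}$. Taking expectations in (16) and using the concavity of the minimum yields
\[
E\big[|Z_{jN}(H_N)|\one_{\Omega_N}\big]\le Km(H)^{1/2}+KN^{1/2}\min\{m(H),b_N\}. \tag{17}
\]
Since $f_j/h_N\le1/\lambda_0$, we have in addition
\[
E\big[|\ell_{jN}(x)|\one_{\Omega_N}\big]\le Km(H(x))^{1/2}+K|x|h(x). \tag{18}
\]

The functions $m(H)^{1/2}w(H)$ and $|x|h\,w(H)$ are $H$-integrable, by (A.1) and (12). So (18) and (12) prove the first assertion of the theorem. By (17), (18) and Lemma 2, the functions $\mathcal E_Nw(H)$ are uniformly integrable with respect to $dH$. Step 2 and Vitali's theorem give $\int\mathcal E_Nw(H)\,dH\to0$. Now (8) follows from (12) and Markov's inequality, and (9) follows from (8) and (11). \eop

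\medskip\noindent{\bf Proof of Corollary 1.} By the definition of $\ell_{jN}$,
\[
-\int\ell_{jN}J'(H_N)\,dH_N=\sum_{i\ne j}\lambda_i
\Big\{\int e_{iN}J'(H_N)\,dF_j-\int e_{jN}J'(H_N)\,dF_i\Big\}.
\]
The coefficients of the $A_{iN}$ here are at most $KI_w(H)$ in absolute value. By (7) and (9), the vector in the corollary therefore equals
\[
N^{-1/2}\sum_{t\ge1}\sum_i\one(t\le n_i)\psi_i(\varepsilon_{i,t})+o_p(1),
\]
uniformly in $J$. The terms for different $t$ are independent and centred, and the covariance matrix of the leading part is (10). By (12),
\[
\|\psi_i(y)\|\le K\int|\one(y\le x)-F_i(x)|\,w(H(x))\,dH(x)+K|y^2-1|.
\]
The right side does not depend on $N$ or $J$. It belongs to $L^2(F_i)$ by Minkowski's integral inequality, (12), (A.1) and (B.4). Thus $\Sigma_N(J)$ is bounded, and Lindeberg's condition holds along any sequence $J_N\in\mathcal J_w$. The central limit theorem, applied along subsequences on which $\Sigma_N(J_N)$ converges, completes the proof. \eop

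\medskip\noindent{\bf Proof of Theorem 2.} Corollary 1 shows that (i) implies (ii). Suppose that (ii) holds and (i) fails.

\smallskip{\it Step 1: a divergent integral.} We use the theorem of de la Vall\'ee Poussin (Saks, 1937, Chapter IV, Section 9). It says that a continuous distribution function $F$ has a derivative $F'\in[0,\infty]$ at $F$-almost every point, and that its singular part is carried by $\{F'=\infty\}$. Let $Q$ be the quantile function and put $g=Q\cdot(F'\circ Q)$. Whether or not $F$ has a singular part, the failure of (i) means that $\int_0^1|g|w\,du=\infty$.

Changing the sign of all observations leaves the estimators unchanged and reverses the ranks. After replacing $w(u)$ by $w(1-u)$ if necessary, we may therefore assume that
\[
\int_{F(0)}^1gw\,du=\infty. \tag{19}
\]

{\it Step 2: uniform tightness.} For $\varphi\in C[0,1]$, put $J_\varphi(u)=\int_{1/2}^u\varphi w\,dv$ and
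\[
L_N(\varphi)=N^{1/2}\Big\{\hat T_{1N}(J_\varphi)-\int_0^1J_\varphi\,du\Big\}.
\]
Let $L_N'$ be the same quantity computed from an independent copy of the data. The maps $L_N-L_N'$ are linear and continuous from $C[0,1]$ to the space of random variables with the topology of convergence in probability. By (ii), their values at each $\varphi$ form a tight family, that is, a bounded subset of this space. A pointwise bounded family of continuous linear maps from a Banach space to a topological vector space is equicontinuous (Rudin, 1991, Theorem 2.6). So for every $\tau>0$ there is $M_\tau>0$ with
\[
P\{|L_N(\varphi)-L_N'(\varphi)|>M_\tau\}\le\tau
\quad\mbox{for all $N$ and all $\|\varphi\|_\infty\le1$.} \tag{20}
\]

{\it Step 3: events on which the samples move apart.} Put $r=N^{-1/2}$ and recall (6). Define, with coordinatewise inequalities,
\begin{align*}
C_N^+&=\{\hat\theta_1\le\theta_1(-2r),\ \hat\theta_j\ge\theta_j(2r)\mbox{ for }j\ge2\},\\
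C_N^-&=\{\hat\theta_1\ge\theta_1(2r),\ \hat\theta_j\le\theta_j(-2r)\mbox{ for }j\ge2\}.
\end{align*}
Intersect both events with the event that $\Lambda\rho^t\le r$ for all $t>N^{1/4}$, whose probability tends to one. The vectors $n_j^{1/2}\{\theta_j(\pm2r)-\theta_{0j}\}$ are bounded. By (F.3) and independence, there is $c>0$ with $P(C_N^\pm)\ge c$ for large $N$.

On $C_N^+$, monotonicity in $\theta$, (6) and (F.1) give $\Delta_{1,t}\le-r$ and $\Delta_{j,t}\ge r$, $j\ge2$, for all $t>N^{1/4}$. For $x>0$, put
\begin{align*}
d_N(x)&=N^{1/2}\min\{F(x)-F(xe^{-r}),\,F(xe^r)-F(x)\},\\
\Xi_N(x)&=\lambda_0^{-1}N^{-1/4}+N^{1/2}\sum_j\sum_{\pm}|F_{j,n_j}(xe^{\pm r})-F(xe^{\pm r})|.
\end{align*}
Write $u=F(x)$. On $C_N^+$, the quantities $N^{1/2}\{u-\hat F_1(x)\}$ and $N^{1/2}\{\hat F_j(x)-u\}$, $j\ge2$, are then all at least $d_N(x)-\Xi_N(x)$.

If $\hat H_N(x)\ge u$, then $\hat R_{1N}(u)\le\hat F_1(x)$ by (3), so $-Z_{1N}(u)\ge d_N(x)-\Xi_N(x)$. Otherwise $\hat R_{jN}(u)\ge\hat F_j(x)$ for all $j$, and
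\[
-Z_{1N}(u)=\sum_{j\ge2}\frac{\lambda_j}{\lambda_1}Z_{jN}(u)
\ge\frac{1-\lambda_1}{\lambda_1}\{d_N(x)-\Xi_N(x)\}.
\]
On $C_N^-$ the same argument applies with the comparisons reversed. In all cases,
\[
\mp Z_{1N}(F(x))\ge\lambda_0d_N(x)-\lambda_0^{-1}\Xi_N(x)
\quad\mbox{on $C_N^\pm$, for all $x>0$.} \tag{21}
\]

{\it Step 4: the contradiction.} Let $0\le\varphi\le1$ be continuous, with compact support in $(F(0),1)$. Fatou's lemma gives
\[
\liminf_N\int d_N(Q)\varphi w\,du\ge\int g\varphi w\,du.
\]
Next, $E\,\Xi_N(x)\le KN^{-1/4}+K\sum_\pm m(F(xe^{\pm r}))^{1/2}$. By bounded convergence,
\[
\limsup_NE\int\Xi_N(Q)\varphi w\,du\le K\int_0^1m^{1/2}w\,du=:K_1,
\]
and $K_1$ does not depend on $\varphi$. By Markov's inequality, for large $N$ each of the two events
\[
C_N^\pm\cap\Big\{\int\Xi_N(Q)\varphi w\,du\le3K_1/c\Big\}
\]
has probability at least $c/2$.

Take $\tau=c^2/8$. By (19) we can choose $\varphi$ with $\lambda_0\int g\varphi w\,du>M_\tau+3K_1/(c\lambda_0)$. Then (11) and (21) show that, for large $N$, the events $\{L_N(\varphi)>M_\tau\}$ and $\{L_N'(\varphi)<-M_\tau\}$ each have probability at least $c/2$. They are independent, so both occur with probability at least $c^2/4$. This contradicts (20). \eop

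\medskip\noindent{\bf Proof of Proposition 1.} Let $F\in\mathcal C$. Then $f$ is bounded, and there is $K_0\ge\sup f$ such that $|f(y)-f(x)|\le K_0|y-x|/|x|$ whenever $|y-x|\le|x|/2$. Hence $f\ge f(x)/2$ on an interval of length $|x|f(x)/(2K_0)$ on each side of $x$. This gives $|x|f(x)^2\le Km(F(x))$. Markov's inequality gives $x^4m(F(x))\le K$. Together these yield $|x|f\le Km(F)^{3/8}$, so
\[
I_{w_\delta}(F)\le K\int_0^1m^{-9/8+\delta}\,du<\infty\quad\mbox{if }\delta>1/8.
\]

For the converse, let $\Upsilon$ be a smooth density supported in $[0,1]$, and put
\[
f_0(x)=\sum_{i\ge1}\frac{a_i}{l_i}\Upsilon\Big(\frac{|x|-2^i}{l_i}\Big),
\qquad a_i=i^{-2}2^{-4i},\quad l_i=i^{-1/2}2^{-3i/2}.
\]
The terms have disjoint supports. On the support of the $i$th term, $|x|f_0\le K2^ia_i/l_i\le K$ and $|xf_0'|\le K2^ia_i/l_i^2=K/i$. Also $\sum_il_i<\infty$ and $\int x^4f_0\,dx\le K\sum_ii^{-2}$. Let $F$ have density proportional to $f_0$. By symmetry $F\ge1/2$ on $(0,\infty)$. So $F$, rescaled to unit variance, belongs to $\mathcal C$. Rescaling does not change $I_w$.

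On the support of the $i$th term, $m(F)\le Ka_i$. For $\delta\le1/8$ we have $w_\delta\ge m^{-11/8}$, and therefore
\[
I_{w_\delta}(F)\ge K^{-1}\sum_i2^i\,\frac{a_i^2}{l_i}\,a_i^{-11/8}=K^{-1}\sum_ii^{-3/4}=\infty.
\]
\eop

\medskip\noindent{\bf Proof of Theorem 3.}

\smallskip{\it Step 1: the estimators.} The perturbed residuals satisfy Assumption 2: append a coordinate equal to $1$ to both $D_{1,t}$ and $\zeta_{1N}$. This increases $A_{1N}$ by one and $\ell_{1N}$ by $xf_1(1-\lambda_1f_1/h_N)$. Applying Theorem 1 to both sets of residuals gives $\|\hat g\|_w=O_p(1)$ in general, and $\|\hat g-g\|_w=o_p(1)$ under $H_0$.

Let $Q_N$ be the empirical quantile function of the pooled errors. Sorting does not increase $L^4$ distances, so
\[
\|\hat Q-Q_N\|_{L^4}^4\le N^{-1}\sum_{j,t}\varepsilon_{j,t}^4|e^{-\Delta_{j,t}}-1|^4.
\]
This is $o_p(1)$ by (14), (B.4) and $\max_{t\le N}V_t=o_p(N^{1/2})$. Hence $\|\hat\eta\|_{L^2}=O_p(1)$. Under $H_0$, the strong law gives $Q_N\to Q$ almost everywhere and $\|Q_N\|_{L^4}\to\|Q\|_{L^4}$, almost surely. So $Q_N\to Q$ in $L^4$, and $\|\hat\eta-\eta\|_{L^2}=o_p(1)$.

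\smallskip{\it Step 2: part (i).} We have
\[
J(U)-\int_0^1J\,du=-\int_0^1\{\one(U\le u)-u\}J'(u)\,du.
\]
By Minkowski's inequality and (A.1), $J\in L^2(0,1)$. Step 1 then gives $\hat v_J\to v_J$ in probability. The same identity shows that under $H_0$ all the $\phi_{ij}$ equal one function, whose variance is $v_J$. So (10) becomes $\Sigma_N(J)_{jl}=v_J\{\lambda_j^{-1}\one(j=l)-1\}$. The matrix with entries $(\lambda_j\lambda_l)^{1/2}\Sigma_N(J)_{jl}/v_J$ is an orthogonal projection of rank $k-1$. Part (i) now follows from Corollary 1.

\smallskip{\it Step 3: part (ii) under $H_0$.} Passing to subsequences, assume that $(\lambda_1,\ldots,\lambda_k)$ converges to a vector $\bar\lambda$. By (8), $\mathcal K_N=\Psi_\lambda(G_N)+o_p(1)$, where $G_{jN}=\lambda_j^{1/2}e_{jN}\circ Q$. By (7), with $U_{j,t}=F(\varepsilon_{j,t})$,
\[
G_{jN}(u)=n_j^{-1/2}\sum_{t\le n_j}\{\one(U_{j,t}\le u)-u\}
+g(u)\Big\{n_j^{-1/2}\sum_{t\le n_j}\eta(U_{j,t})+o_p(1)\Big\}.
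\]
By Donsker's theorem, the two normalized sums converge jointly to $\mathbb B_j$ and $\int\eta\,d\mathbb B_j$. The first sum and $\mathbb B_j(u)$ both have mean absolute value at most $m(u)^{1/2}$. So by (A.1), small neighbourhoods of $0$ and $1$ contribute uniformly little to their norms $\|\cdot\|_w$. Thus $G_N$ converges in law in $L^1(w\,du)^k$ to the vector $G$ with coordinates $G_j=\mathbb B_j+g\int\eta\,d\mathbb B_j$. Hence $\mathcal K_N$ converges in law to $\Psi_{\bar\lambda}(G)$.

By Step 1,
\[
E(\|G_j^*-G_j\|_w\mid\mbox{data})\le\|\hat g-g\|_w\|\hat\eta\|_{L^2}
+\|g\|_w\|\hat\eta-\eta\|_{L^2}=o_p(1).
\]
So the conditional law of $\mathcal K_N^*$ has the same limit, in probability.

It remains to check that this limit has no atoms. A centred Gaussian measure on a separable Banach space is log-concave, charges every ball about zero, and gives each closed subspace mass zero or one (Bogachev, 1998). Since $\Psi_{\bar\lambda}$ is a continuous seminorm, $\log P\{\Psi_{\bar\lambda}(G)\le a\}$ is finite and concave for $a>0$, and hence continuous there. An atom at zero would force the independent elements $\bar\lambda_j^{-1/2}G_j$ to coincide almost surely, and so to vanish. This is impossible, because a Brownian bridge is not a random multiple of the fixed function $g$. By P\'olya's theorem, the conditional distribution function of $\mathcal K_N^*$ therefore converges uniformly, in probability. It follows that $\hat p_N$ is asymptotically uniform.

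\smallskip{\it Step 4: part (ii) under an alternative.} Let $F_i\ne F_j$ and put $d=F_i-F_j$. Since $d(x)^2=2\int_{-\infty}^xd\,(dF_i-dF_j)\le2k\int|d|\,dH$, the last integral is positive. As $\inf w>0$,
\[
\sum_l\int_0^1|R_{lN}(u)-u|w(u)\,du\ge K^{-1}\sum_l\int|F_l-H_N|\,dH\ge K^{-1}\int|d|\,dH.
\]
Theorem 1 gives $\|Z_{lN}\|_w=O_p(1)$, so $\mathcal K_N\to\infty$ in probability. By Step 1, $E(\mathcal K_N^*\mid\mbox{data})=O_p(1)$. Markov's inequality gives $\hat p_N\to0$ in probability. \eop

\section*{References}
{\small
\begin{description}
\item Andreou, E. and Werker, B. J. M. (2015). Residual-based rank specification tests for AR--GARCH type models. {\it J. Econometrics} 185, 305--331.
\item Andrews, B. (2012). Rank-based estimation for GARCH processes. {\it Econometric Theory} 28, 1037--1064.
\item Beare, B. K. and Kaji, T. (2026). Convergence in distribution of the P--P process in $L^1[0,1]$. arXiv:2601.18390.
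\item Berkes, I. and Horv\'ath, L. (2003). Limit results for the empirical process of squared residuals in GARCH models. {\it Stochastic Process. Appl.} 105, 271--298.
\item Bogachev, V. I. (1998). {\it Gaussian Measures}. American Mathematical Society.
\item Chandra, S. A. (2008). Testing the equality of error distributions from $k$ independent GARCH models. arXiv:0812.0838.
\item Chandra, S. A. and Taniguchi, M. (2003). Asymptotics of rank order statistics for ARCH residual empirical processes. {\it Stochastic Process. Appl.} 104, 301--324.
\item Chernoff, H. and Savage, I. R. (1958). Asymptotic normality and efficiency of certain nonparametric test statistics. {\it Ann. Math. Statist.} 29, 972--994.
\item Francq, C. and Zako\"ian, J.-M. (2004). Maximum likelihood estimation of pure GARCH and ARMA--GARCH processes. {\it Bernoulli} 10, 605--637.
\item Francq, C. and Zako\"ian, J.-M. (2022). Adaptiveness of the empirical distribution of residuals in semi-parametric conditional location scale models. {\it Bernoulli} 28, 548--578.
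\item Ghosh, J. K. (1971). A new proof of the Bahadur representation of quantiles and an application. {\it Ann. Math. Statist.} 42, 1957--1961.
\item H\'ajek, J. (1968). Asymptotic normality of simple linear rank statistics under alternatives. {\it Ann. Math. Statist.} 39, 325--346.
\item Hodges, J. L. and Lehmann, E. L. (1956). The efficiency of some nonparametric competitors of the $t$-test. {\it Ann. Math. Statist.} 27, 324--335.
\item Hoeffding, W. (1973). On the centering of a simple linear rank statistic. {\it Ann. Statist.} 1, 54--66.
\item Koul, H. L. and Ling, S. (2006). Fitting an error distribution in some heteroscedastic time series models. {\it Ann. Statist.} 34, 994--1012.
\item Koul, H. L. and Ossiander, M. (1994). Weak convergence of randomly weighted dependent residual empiricals with applications to autoregression. {\it Ann. Statist.} 22, 540--562.
\item Liu, H. and Mukherjee, K. (2020). R-estimators in GARCH models; asymptotics, applications and bootstrapping. arXiv:1912.07592.
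\item Puri, M. L. (1964). Asymptotic efficiency of a class of $c$-sample tests. {\it Ann. Math. Statist.} 35, 102--121.
\item Pyke, R. and Shorack, G. R. (1968). Weak convergence of a two-sample empirical process and a new approach to Chernoff--Savage theorems. {\it Ann. Math. Statist.} 39, 755--771.
\item Rudin, W. (1991). {\it Functional Analysis}, 2nd ed. McGraw-Hill.
\item Saks, S. (1937). {\it Theory of the Integral}, 2nd ed. Monografie Matematyczne.
\end{description}}

\end{document}
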